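\documentclass[11pt,reqno]{amsart}

\usepackage{geometry}
\usepackage[hidelinks]{hyperref}
\usepackage{amsmath,amsthm,amssymb,amsfonts}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}[2]{\mathsf{KL}(#1 \,\|\, #2)}

\begin{document}

\title[Duality for entropic VQR]{Entropic vector quantile regression: A short proof of duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Entropic vector quantile regression (VQR) is a regularized optimal transport problem in which the covariates must be mean independent of the reference variable. Kato and Wang proved strong duality and the existence of integrable dual potentials for possibly unbounded marginals, assuming that the covariates are nondegenerate and that a relative entropy is coercive in a Wasserstein topology. We give a short, self-contained proof of their theorem that needs neither assumption. First, we solve the dual problem directly, using a parallelogram identity. Second, we show that the dual solution defines a feasible coupling, by varying it only in directions that are bounded above. The proof uses only linear algebra and basic integration theory.
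\end{abstract}

\maketitle

\section{Introduction}

\subsection{Overview}
Linear quantile regression \cite{KB78} describes how the quantiles of a scalar response depend on covariates. Carlier, Chernozhukov, and Galichon \cite{CCG16} used optimal transport (OT) to carry the method over to a vector response $Y \in \R^{d_y}$ with centered covariates $X \in \R^{d_x}$. Their \textit{vector quantile regression} (VQR) couples the law $\nu$ of $(X,Y)$ with a reference law $\mu$ on $\R^{d_y}$ at least quadratic cost, under a mean-independence constraint. Its entropic version, introduced for numerical purposes in \cite{CCDG22}, is
\[
\inf_{\pi \in \Pi(\mu,\nu)} \big\{ \E[\|U-\tilde Y\|^2/2] + \varepsilon \KL{\pi}{\mu\otimes\nu} : (U,\tilde X,\tilde Y)\sim\pi,\ \E[\tilde X \mid U]=0 \big\}.
\]
Here $\varepsilon>0$, $\Pi(\mu,\nu)$ is the set of couplings, and $\mathsf{KL}$ is the relative entropy.

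The main duality theorem of Kato and Wang \cite[Theorem 2.1]{KW26a} says that this problem has no duality gap and that its solution has the density
\[
\frac{d\pi}{d(\mu\otimes\nu)}(u,x,y) = e^{\frac1\varepsilon\left(f(u)+\langle g(u),x\rangle+h(x,y)-\|u-y\|^2/2\right)},
\]
where $f,g,h$ are integrable and solve the dual problem. Their proof starts from the primal solution. It rewrites the constraints as countably many moment conditions, takes the entropic projection onto the first $n$ of them, identifies its density by adapting a theorem of Csisz\'ar \cite{Csi75}, and lets $n\to\infty$ with the help of results from \cite{Nut21}. A coercivity assumption is imposed so that these projections exist. The potentials are then recovered through a choice of base points and an argument with analytic sets. Their integrability, primal attainment, and weak duality are each proved separately.

The purpose of this paper is to give a direct proof. We treat the sum $F=f+\langle g,x\rangle+h$ as a single unknown and make three observations.

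First, for $\varepsilon=1$ and cost $c$, the dual problem amounts to minimizing the integral of $\phi(F-c)$, where $\phi(t)=e^t-t$. A parallelogram identity for $\phi$ gives a minimizing sequence that converges almost everywhere, and the limit is integrable because $\phi(t)\ge|t|$. A weighted least squares formula splits the limit into measurable and integrable potentials.

Second, the first-order conditions for this minimum are the primal constraints. The obstacle is that the dual objective can become infinite under an arbitrarily small change of $g$ when $X$ has heavy tails. We therefore change $g$ and $h$ together, in the nonpositive directions
\[
\pm\one_A(u)\,x_j-\|x\|.
\]
Once the marginal constraints are known, the term $\|x\|$ cancels from the resulting inequalities, and mean independence is what remains.

Finally, one entropy identity shows that the coupling so obtained is the unique primal solution and that the two optimal values agree.

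No approximating problems are introduced, and neither primal attainment nor weak duality is needed as an input. The argument also removes both parts of Assumption 2.1 in \cite{KW26a}.

\subsection{Related literature}
The proof in \cite{KW26a} is the only earlier one we know of for unbounded marginals. For compactly supported marginals, Carlier, Malamut, and Sylvestre \cite{CMS25} obtain duality and dual attainment for weak OT with moment constraints, which includes entropic VQR. They use convex duality together with uniform bounds on the potentials that come from a constraint qualification. Sinkhorn algorithms for the compact case are studied in \cite{KW26b}.

Solving the dual by a maximizing sequence is an established approach to regularized OT without the mean-independence constraint; see \cite{DG20,BEZ22} for bounded costs. The closest counterpart of our first step is the recent preprint \cite{EOT26}. For entropic OT with an integrable cost, it proves dual attainment in $L^1$ by the direct method, as well as strong convergence of maximizing sequences. We claim no novelty for the direct method itself.

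Several other ingredients are borrowed. The parallelogram argument is the one behind the projection theorem in Hilbert space. Csisz\'ar \cite{Csi75} used a version of it on the primal side, and our last step is an instance of his Pythagorean identity. Freezing one variable to identify an almost everywhere limit of sums is a classical device for Schr\"odinger potentials \cite{RT93,FG97,Nut21} and is also used in \cite{KW26a}. A related closedness theorem for martingale constraints is proved in \cite{NWZ22}. Integrating a multiplier term conditionally, so that its joint integrability need not be checked, is familiar from martingale OT \cite{BNT17}.

For entropic martingale OT, dual attainment with a compactly supported first marginal is proved, under further conditions, in \cite{NW24} by relaxing the constraint and in \cite{CXZ26} by a Galerkin approximation. In \cite{BBBL26}, exponential moments of all orders are assumed in order to differentiate with respect to the multiplier. We have not seen the one-sided variation above used in this literature. Our proof relies on the feasibility of the product coupling, so it does not apply as it stands to the martingale problem.

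\subsection{Organization}
Section \ref{sec: duality} states the two problems and the theorem. Section \ref{sec: proofs} contains the whole proof, which invokes none of the works cited above.

\subsection{Notation}
We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, and abbreviate $z=(x,y)\in\R^{d_x+d_y}$. All sets and functions are Borel, and integrable functions are represented by everywhere finite versions. For probability measures $P$ and $Q$, set $\KL{P}{Q}:=\int\log\frac{dP}{dQ}\,dP$ if $P\ll Q$, and $\KL{P}{Q}:=\infty$ otherwise. Since $s\log s\ge-1$, the negative part of $\log\frac{dP}{dQ}$ is $P$-integrable. By Jensen's inequality, $\KL{P}{Q}\ge0$, with equality exactly when $P=Q$.

\section{Duality theory for entropic VQR}
\label{sec: duality}

\subsection{Entropic VQR}
We work in the setting of \cite{KW26a}. Thus $\mu$ is a probability measure on $\R^{d_y}$, $\nu$ is the law of $(X,Y)$ on $\R^{d_x+d_y}$, both have finite second moments, and $\E[X]=0$. Fix $\varepsilon>0$, and put
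\[
R:=\mu\otimes\nu \quad\text{and}\quad c(u,y):=\|u-y\|^2/2 .
\]
For $\gamma\in\Pi(\mu,\nu)$, let $\gamma_u$ be the conditional law of $z$ given $u$. The feasible set is
\[
\calQ:=\left\{\gamma\in\Pi(\mu,\nu) : \int x\,d\gamma_u(z)=0 \ \text{for $\mu$-a.e.\ $u$}\right\},
\]
and the primal problem is
\begin{equation}
\mathsf{T}^\varepsilon(\mu,\nu):=\inf_{\gamma\in\calQ}\left(\int c\,d\gamma+\varepsilon\KL{\gamma}{R}\right).
\label{eq: primal}
\end{equation}

\subsection{Duality}
For $(f,g,h)\in\calL:=L^1(\mu)\times L^1(\mu;\R^{d_x})\times L^1(\nu)$, let
\[
D^\varepsilon(f,g,h):=\int f\,d\mu+\int h\,d\nu-\varepsilon\int e^{\frac1\varepsilon\left(f(u)+\langle g(u),x\rangle+h(z)-c(u,y)\right)}\,dR(u,z)+\varepsilon,
\]
which takes values in $[-\infty,\infty)$. The dual problem is
\begin{equation}
\mathsf{D}^\varepsilon(\mu,\nu):=\sup_{(f,g,h)\in\calL}D^\varepsilon(f,g,h).
\label{eq: dual}
\end{equation}

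\begin{theorem}[Strong duality and dual attainment]
\label{thm: duality}
Problem \eqref{eq: primal} has a unique solution $\pi^\varepsilon$. Moreover:
\begin{enumerate}
\item[(i)] $\mathsf{T}^\varepsilon(\mu,\nu)=\mathsf{D}^\varepsilon(\mu,\nu)$.
\item[(ii)] Problem \eqref{eq: dual} has a solution $(f^\varepsilon,g^\varepsilon,h^\varepsilon)\in\calL$ for which
\[
\frac{d\pi^\varepsilon}{dR}(u,z)=e^{\frac1\varepsilon\left(f^\varepsilon(u)+\langle g^\varepsilon(u),x\rangle+h^\varepsilon(z)-c(u,y)\right)}
\]
and
\[
\mathsf{T}^\varepsilon(\mu,\nu)=\int f^\varepsilon\,d\mu+\int h^\varepsilon\,d\nu .
\]
\end{enumerate}
\end{theorem}

\begin{remark}[Assumptions]
\label{rem: assumptions}
Theorem 2.1 of \cite{KW26a} reaches these conclusions under two further hypotheses. One is that $\E[XX^\top]$ is invertible. The other is that $\KL{\cdot}{\tilde R}$, where $d\tilde R\propto e^{-c/\varepsilon}\,dR$, has compact sublevel sets for the $1$-Wasserstein distance built on the metric
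\[
\min\{\|u-u'\|,1\}+\|x-x'\|+\min\{\|y-y'\|,1\}.
\]
The second hypothesis is a real restriction. For example, let $X$ be independent of $Y$ and follow Student's law with three degrees of freedom. Then the $x$-marginal of $\tilde R$ has no exponential moment, and the hypothesis fails by \cite[Appendix A]{KW26a}. Theorem \ref{thm: duality} covers this case. In fact, the proof works for every nonnegative cost $c\in L^1(R)$ and every integrable, centered $X$.
\end{remark}

\section{Proofs for Section \ref{sec: duality}}
\label{sec: proofs}

Let $\calV$ be the vector space of all functions of the form
\begin{equation}
F(u,z)=f(u)+\langle g(u),x\rangle+h(z),\qquad (f,g,h)\in\calL .
\label{eq: sum}
\end{equation}
Because $R$ is a product measure and $X$ is integrable and centered, every such $F$ lies in $L^1(R)$ and satisfies
\begin{equation}
\int F\,dR=\int f\,d\mu+\int h\,d\nu .
\label{eq: mean}
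\end{equation}

\subsection{Preliminary lemma}

\begin{lemma}
\label{lem: closed}
If $F_n\in\calV$ converge $R$-a.e.\ to $F\in L^1(R)$, then $F$ agrees $R$-a.e.\ with an element of $\calV$.
\end{lemma}

\begin{proof}
Call $u$ \textit{good} if $F(u,\cdot)\in L^1(\nu)$ and $F_n(u,\cdot)\to F(u,\cdot)$ $\nu$-a.e. By Fubini's theorem, $\mu$-a.e.\ $u$ is good. Fix a good $u_0$, and set $h:=F(u_0,\cdot)\in L^1(\nu)$ and $v(z):=(1,x^\top)^\top$.

Let $u$ be good. By \eqref{eq: sum}, we have $F_n(u,z)-F_n(u_0,z)=\langle a_n,v(z)\rangle$ for some $a_n\in\R^{1+d_x}$ not depending on $z$. The vectors $\xi$ for which $\langle a_n,\xi\rangle$ has a finite limit form a linear subspace. On this subspace the limit is linear, so it equals $\langle a,\xi\rangle$ for some vector $a$. The subspace contains $v(z)$ for $\nu$-a.e.\ $z$, and hence
\begin{equation}
F(u,\cdot)-h=\langle a,v\rangle\quad\text{$\nu$-a.e.}
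\label{eq: affine}
\end{equation}

It remains to choose $a$ as an integrable function of $u$. Let $M:=\int vv^\top/\|v\|\,d\nu$, which is finite because $X$ is integrable. Let $M^\dagger$ be its pseudoinverse, so that $MM^\dagger M=M$. Define
\[
\theta(u):=M^\dagger\int\big(F(u,z)-h(z)\big)\frac{v(z)}{\|v(z)\|}\,d\nu(z)
\]
if $F(u,\cdot)\in L^1(\nu)$, and $\theta(u):=0$ otherwise. The integrand has norm $|F-h|\in L^1(R)$, so $\theta$ is Borel and $\mu$-integrable by Fubini's theorem. For good $u$, \eqref{eq: affine} gives $\theta(u)=M^\dagger Ma$. The vector $b:=\theta(u)-a$ thus satisfies $Mb=0$, and so
\[
\int\frac{\langle b,v\rangle^2}{\|v\|}\,d\nu=b^\top Mb=0 .
\]
Therefore \eqref{eq: affine} also holds with $\theta(u)$ in place of $a$. Writing $\theta=(f,g^\top)^\top$, we obtain \eqref{eq: sum} $R$-a.e.
\end{proof}

\subsection{Proof of Theorem \ref{thm: duality}}
We use only that $c\ge0$ and $c\in L^1(R)$. After dividing the cost, the potentials, and both objectives by $\varepsilon$, we may therefore take $\varepsilon=1$ and drop it from the notation.

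\medskip
\underline{Step 1}. \textit{The dual problem has a solution.} Let $\phi(t):=e^t-t$, extended continuously by $\phi(-\infty):=\infty$. For real $s$ and $t$,
\begin{equation}
\phi(t)\ge|t| \quad\text{and}\quad \phi(s)+\phi(t)-2\phi\Big(\frac{s+t}{2}\Big)=\big(e^{s/2}-e^{t/2}\big)^2 .
\label{eq: phi}
\end{equation}
Put $J(F):=\int\phi(F-c)\,dR$. For $F$ as in \eqref{eq: sum}, identity \eqref{eq: mean} gives
\[
D(f,g,h)=1+\int c\,dR-J(F).
\]
So the dual problem is to minimize $J$ over $\calV$. The infimum $m$ is finite, since $J\ge0$ and $J(0)\le1+\int c\,dR$.

Take $F_n\in\calV$ with $J(F_n)\le m+1/n$, and let $r_n:=e^{(F_n-c)/2}\in L^2(R)$. By \eqref{eq: phi},
\[
\int(r_n-r_k)^2\,dR=J(F_n)+J(F_k)-2J\Big(\frac{F_n+F_k}{2}\Big)\le\frac1n+\frac1k .
\]
Thus $r_n$ converges in $L^2(R)$, and along a subsequence $R$-a.e., to a finite function $r\ge0$. Along this subsequence, $F_n\to F:=c+2\log r\in[-\infty,\infty)$ $R$-a.e. Fatou's lemma yields
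\[
\int|F-c|\,dR\le\int\phi(F-c)\,dR\le m .
\]
Hence $F\in L^1(R)$. By Lemma \ref{lem: closed}, after a change on a null set, $F$ has the form \eqref{eq: sum} for some $(f,g,h)\in\calL$. Since $J(F)\le m$, this triplet solves \eqref{eq: dual}.

\medskip
\underline{Step 2}. \textit{The measure $d\pi:=e^{F-c}\,dR$ belongs to $\calQ$.} This measure is finite because $e^{F-c}=r^2$ a.e. Let $G\in\calV$ be bounded above. For $0<t\le1$, minimality of $F$ gives
\[
0\le\frac{J(F+tG)-J(F)}{t}=\int\frac{e^{tG}-1}{t}\,d\pi-\int G\,dR .
\]
The quotient $(e^{tG}-1)/t$ is bounded at $t=1$ and decreases to $G$ as $t\downarrow0$. By monotone convergence,
\begin{equation}
\int G\,d\pi\ge\int G\,dR\quad\text{for every $G\in\calV$ that is bounded above.}
\label{eq: variation}
\end{equation}

Let $A\subset\R^{d_y}$ and $B\subset\R^{d_x+d_y}$ be arbitrary Borel sets. Applying \eqref{eq: variation} to $G=\pm\one_A(u)$ and $G=\pm\one_B(z)$ shows that $\pi\in\Pi(\mu,\nu)$. In particular, $\int\|x\|\,d\pi=\int\|x\|\,dR<\infty$. Next, for $1\le j\le d_x$, apply \eqref{eq: variation} to
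\[
G(u,z)=\pm\one_A(u)\,x_j-\|x\|,
\]
which belongs to $\calV$ and is nonpositive. The integrals of $\|x\|$ cancel, and the two signs together give
\[
\int\one_A(u)\,x_j\,d\pi=\int\one_A(u)\,x_j\,dR=\mu(A)\,\E[X_j]=0 .
\]
As $A$ and $j$ are arbitrary, $\int x\,d\pi_u(z)=0$ for $\mu$-a.e.\ $u$. Thus $\pi\in\calQ$.

\medskip
\underline{Step 3}. \textit{The coupling $\pi$ is the unique primal solution, and there is no gap.} Let $\gamma\in\calQ$. We may assume $\gamma\ll R$, since otherwise its objective value is infinite. As $\pi$ and $R$ are equivalent,
\begin{equation}
c+\log\frac{d\gamma}{dR}=F+\log\frac{d\gamma}{d\pi}\quad\text{$\gamma$-a.e.}
\label{eq: logs}
\end{equation}
We integrate \eqref{eq: logs} first against $\gamma_u$ and then against $\mu$. The cost and the two logarithms have $\gamma$-integrable negative parts, so their iterated integrals equal their $\gamma$-integrals. For the remaining term, note that $h$ and $\|x\|$ are $\gamma$-integrable, hence $\gamma_u$-integrable for $\mu$-a.e.\ $u$. Since $\gamma\in\calQ$,
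\[
\int F(u,z)\,d\gamma_u(z)=f(u)+\int h\,d\gamma_u\quad\text{for $\mu$-a.e.\ $u$.}
\]
The right-hand side is $\mu$-integrable, with integral $\int f\,d\mu+\int h\,d\nu$. We obtain the identity, in $[0,\infty]$,
\[
\int c\,d\gamma+\KL{\gamma}{R}=\int f\,d\mu+\int h\,d\nu+\KL{\gamma}{\pi}.
\]
The last term is nonnegative and vanishes exactly when $\gamma=\pi$, which is feasible by Step 2. So $\pi$ is the unique solution of \eqref{eq: primal}, and it has the asserted density by definition. Finally,
\[
\mathsf{T}(\mu,\nu)=\int f\,d\mu+\int h\,d\nu=D(f,g,h)=\mathsf{D}(\mu,\nu),
\]
where the second equality holds because $\pi$ has mass one, and the third holds by Step 1. This proves (i) and (ii). \qed

\begin{remark}[The term $-\|x\|$]
Step 2 cannot be carried out by varying $g$ alone. In the example of Remark \ref{rem: assumptions}, we have $\int e^{tx}\,d\pi=\E[e^{tX}]=\infty$ for every $t\ne0$. So the dual objective drops to $-\infty$ as soon as a nonzero constant is added to the optimal $g$. Lowering $h$ at the same time keeps the objective finite, and this change contributes nothing at first order because $\pi$ already has marginal $\nu$. This is why no exponential moment or coercivity condition is needed.
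\end{remark}

\end{document}
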